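# Differential positivity without strictness: quadratic cone fields on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Forni states that almost every trajectory of a strictly differentially positive system converges to a fixed point, in a compact forward invariant region that all conal curves leave. We remove strictness for smooth systems and quadratic cone fields. Almost every trajectory whose limit set is interior to the region then converges to a fixed point, or converges to a Lyapunov stable quasi-periodic motion on a smooth torus, or accumulates at a degenerate (in particular, nonhyperbolic) fixed point. This statement is false for polyhedral cone fields. For arbitrary continuous cone fields we prove convergence when strictness fails on at most one ray of each cone, under a condition at the fixed points. The nonconvergent interior points then lie locally on finitely many Lipschitz hypersurfaces.

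## I. Introduction

A linear flow that maps a cone into its interior has one attractive ray [3]. Invariance of the cone alone does not give this conclusion, as a rotation about the axis of a circular cone shows.

The same distinction arises for differentially positive systems, whose linearization preserves a cone field [9]. Forni [8, Theorem 4] obtains almost everywhere convergence to fixed points from two hypotheses: the cones contract uniformly on a compact forward invariant region, and every conal curve leaves the region. Niu and Wang [16] and Niu, Wang and Zhang [17] prove generic and almost sure convergence on globally orderable manifolds, which need not be compact, and [18] describes the recurrent set on homogeneous spaces. All these works require the flow to push the boundary of each cone into the interior. The classical theorems on monotone systems likewise require a strong form of monotonicity [7], [12], [22]. Without it, the limit set dichotomy on which they rest fails [21], although there are results on attractors [1] and on tridiagonal systems [23].

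This paper describes the typical behavior when a quadratic cone field is only invariant. We keep the compact region and the hypothesis on conal curves of [8], and we take the system to be smooth. Among trajectories whose limit set is interior and contains no degenerate fixed point, only one new behavior can have positive measure: convergence to a stable quasi-periodic motion on a torus (Theorem 1). In a trapping region without degenerate fixed points, this gives a necessary and sufficient condition for the conclusion of [8] (Theorem 2). For arbitrary cone fields, Theorem 3 weakens the hypotheses of [8, Theorem 4] and strengthens its conclusion.

The main tool is a Lorentzian metric, obtained by dividing the quadratic form of the cones by its size on the vector field. The flow cannot shorten conal curves in this metric, so it preserves the geodesics between recurrent pairs of points. The normalization is the usual one that turns a conformal vector field into a Killing field. The conclusion parallels known results on nonexpansive flows [5], [6], but no nonexpansive distance is assumed here.

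Sections II and III collect the facts we need on cone fields and differential positivity. Section IV gives the geometric conditions for quadratic cone fields. Section V states and proves the theorems, and Section VI applies them to a bistable Riccati equation.

## II. Cone fields

Let $\mathcal X$ be a connected smooth Riemannian manifold of dimension $n\ge2$, with distance $d$. A *cone field* assigns to each $x$ a closed, convex, pointed and solid cone $\mathcal K(x)\subset T_x\mathcal X$. All cone fields are continuous, in the sense that $\{(x,u):u\in\mathcal K(x)\}$ is closed and $\{(x,u):u\in\operatorname{int}\mathcal K(x)\}$ is open. We write $u\preceq w$ for $w-u\in\mathcal K(x)$.

A cone field is *quadratic* if $\mathcal K(x)$ is one half of the double cone $\{Q_x\ge0\}$, where $Q$ is a smooth field of quadratic forms with one positive and $n-1$ negative eigenvalues.

A *conal curve* is a locally Lipschitz curve with $\dot\gamma\in\mathcal K(\gamma)$ almost everywhere. It is *strictly conal* if it is piecewise $C^1$ and $\dot\gamma\in\operatorname{int}\mathcal K(\gamma)$. Throughout, $\mathcal C\subset\mathcal X$ is compact and satisfies the following assumption. It holds when every conal curve intersects the boundary of $\mathcal C$ twice, in the sense of [8].

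**Assumption 1.** No unit speed conal curve $\gamma:\mathbb R\to\mathcal X$ is contained in $\mathcal C$.

Write $x\le y$ if a conal curve in $\mathcal C$, possibly constant, runs from $x$ to $y$. Set $J(x,y):=\{z:x\le z\le y\}$. The next lemma is a standard limit curve argument of causality theory; see [13].

**Lemma 1.** Conal curves in $\mathcal C$ have length at most some $L<\infty$. The relation $\le$ is a closed partial order. The diameter of $J(x,y)$ tends to zero, uniformly, as $d(x,y)\to0$.

*Proof.* A partition of unity gives a continuous one-form $\theta$ with $\theta(u)\ge|u|$ on the cones. Any sequence of unit speed conal curves in $\mathcal C$ has a subsequence that converges locally uniformly, with weakly convergent velocities. The cones are convex and have closed graph, so the limit is conal. It still satisfies $\theta(\dot\gamma)\ge1$.

If the lengths were unbounded, centering the curves and reparametrizing the limit would contradict Assumption 1. The same compactness shows that $\le$ is closed. A nonconstant closed conal curve could be traversed repeatedly, so $\le$ is antisymmetric. Finally, if $x_k\le z_k\le y_k$ and $d(x_k,y_k)\to0$, every subsequential limit satisfies $x\le z\le x$, hence $z=x$. ∎

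Call a set *thin* if, for some $N$, it meets every strictly conal curve in $\mathcal C$ in at most $N$ points.

**Lemma 2.** Near each point of $\operatorname{int}\mathcal C$, a thin set lies in $N$ Lipschitz hypersurfaces.

*Proof.* Take a small coordinate ball in $\mathcal C$ and a closed circular cone $\mathcal K_0$ with $\mathcal K_0\setminus\{0\}\subset\operatorname{int}\mathcal K(y)$ throughout the ball. Order the ball by $\mathcal K_0$. A finite chain lies on a strictly conal polygonal line, so chains in the thin set have at most $N$ points.

As in [14], sort the points of the set by the size of the longest chain ending at them. This gives $N$ sets without comparable points. Each is the graph of a Lipschitz function on a subset of the hyperplane orthogonal to the axis of $\mathcal K_0$. Such a function has a Lipschitz extension to the hyperplane. ∎

## III. Differential positivity

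### A. Invariance of the cone field

Consider $\Sigma:\dot x=f(x)$, with $f\in C^1$ and flow $\psi_t$. We assume throughout that $\mathcal C$ is forward invariant and that $\Sigma$ is *differentially positive* in $\mathcal C$:
$$\partial\psi_t(x)\mathcal K(x)\subseteq\mathcal K(\psi_tx)\qquad(x\in\mathcal C,\ t\ge0).$$
Strict differential positivity [8] also requires that, after a fixed time, nonzero cone vectors are mapped uniformly into the interior. We do not assume this.

The flow preserves $\le$. Since $\partial\psi_t$ is invertible, it also preserves $\operatorname{int}\mathcal C$, interior vectors and strictly conal curves. The vector $f(\psi_tx)$ solves the linearized equation, so the compact set
$$Z:=\{x\in\mathcal C:f(x)\in\mathcal K(x)\cup-\mathcal K(x)\}$$
is forward invariant. By Lemma 1, trajectories in $Z$ have finite length and converge to fixed points.

A point, or a tuple of points and vectors, is *recurrent* if it belongs to its own $\omega$-limit set. At a fixed point, $\lambda_1,\lambda_2,\dots$ denote the eigenvalues of $\partial f$, counted with multiplicity and ordered by decreasing real part. Let $\mathcal E_s$ be the compact set of fixed points in $\mathcal C$ with $\operatorname{Re}\lambda_1\le0$.

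### B. Growth of the linearization

Following the idea of the proof in [8], we compare the growth of the linearization with the length of conal curves. Call $x$ *tame* if
$$\liminf_{N\to\infty}\frac1N\sum_{j=0}^N\|\partial\psi_j(x)\|<\infty .$$

**Lemma 3.** Almost every point of a strictly conal curve in $\mathcal C$ is tame, and so is almost every point of $\operatorname{int}\mathcal C$. If the trajectory of a tame point converges, its limit is in $\mathcal E_s$.

*Proof.* If $-w\preceq u\preceq w$, then $|u|\le\theta(w)$. Given $v\in\operatorname{int}\mathcal K(x)$, there is $c$ with $-cv\preceq u\preceq cv$ for all unit vectors $u$. Hence
$$\|\partial\psi_t(x)\|\le C(v)\,|\partial\psi_t(x)v|\qquad(t\ge0).\tag{1}$$
For a strictly conal curve $\gamma$, Lemma 1 gives $\int|\partial\psi_j\dot\gamma(s)|\,ds\le L$ for every $j$. Fatou's lemma and (1) prove the first claim. Fubini's theorem in charts proves the second.

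Along a trajectory that converges to a fixed point with $\operatorname{Re}\lambda_1>0$, the linearization has an exponentially growing solution, by roughness of exponential dichotomies [4]. This proves the last claim. ∎

### C. Fixed points of low index

A fixed point $x^*\in\mathcal C$ has *low index* if $\operatorname{Re}\lambda_2<0$ and at least one of the following holds: $x^*\in\operatorname{int}\mathcal C$; $\operatorname{Re}\lambda_1<0$; $\lambda_1$ has an eigenvector in $\operatorname{int}\mathcal K(x^*)$.

**Lemma 4.** A fixed point of low index has a neighborhood that meets no limit set of a nonconvergent trajectory in $\mathcal C$.

*Proof.* The case $\operatorname{Re}\lambda_1<0$ is clear, so let $\lambda_1\ge0$ be real and simple. Use a chart centered at $x^*$. Let $A:=\partial f(0)$, and let $E$ be its stable hyperplane.

[**(i)** a correction vector] Choose $\zeta\in\operatorname{int}\mathcal K(0)\setminus E$. Then $\ell:=\lim_{t\to\infty} e^{-\lambda_1t}e^{At}\zeta$ is an eigenvector in $\mathcal K(0)$, and $\zeta-\ell\in E$.

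If $\ell$ is interior, set $b:=0$. Otherwise $x^*\in\operatorname{int}\mathcal C$, and we set $b:=\epsilon\int_0^Te^{At}\zeta\,dt\in\operatorname{int}\mathcal K(0)$. In that case
$$\ell-Ab=(1-\epsilon e^{\lambda_1T})\ell+\epsilon\big(\zeta-e^{AT}(\zeta-\ell)\big).$$
Taking $T$ large and then $\epsilon$ small, we have $\ell-Ab\in\operatorname{int}\mathcal K(0)$ in both cases.

Choose a Euclidean norm with $|\ell|=1$, $\ell\perp E$ and $\langle u,Au\rangle\le-2\beta|u|^2$ on $E$, where $\beta>0$. Choose a linear form $\eta$, positive on $\mathcal K(0)\setminus\{0\}$, with $\eta(\ell)=1$. Reduce $\epsilon$ so that $24\|A\||\eta||b|\le1$. The constants $\alpha,r,\rho$ below are taken small, in this order.

[**(ii)** passage near $x^*$] Consider a trajectory starting in the ball $U$ of radius $\rho$, while it remains in the closed ball $V$ of radius $r$. Write its velocity as $u=u_0\ell+u_E$. It solves $\dot u=(A+o(1))u$, where $o(1)$ refers to $r\to0$. Thus the double cone $|u_E|\le\alpha|u_0|$ is forward invariant, and outside it $|u_E|$ decays at rate at least $\beta$.

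The trajectory therefore travels a distance $O(\rho)$ before $u$ enters the double cone. Afterwards $u_0$ has constant sign. Replacing $\mathcal K,\ell,b,\eta$ by their negatives if needed, we assume $u_0>0$. Then $\eta(u)\ge|u|/2$. If the trajectory stays in $V$, it has finite length and converges. Otherwise it reaches a point $y$ with $|y|=r$ and $\eta(y)\ge r/3$.

[**(iii)** no return] With $u_0$ evaluated at $y$, set $z:=y-u_0b$. Since $u_0\le2\|A\|r$, we have $|z|\le2r$ and $\eta(z)\ge r/4$. Moreover
$$f(z)=u_0\big(\ell-Ab+O(\alpha)+o(1)\big)\in\mathcal K(z).$$
The segment from $z$ to $y$ is conal and lies in $\mathcal C$. Hence $z\le\psi_tz\le\psi_ty$ for all $t\ge0$.

If $\psi_ty\in V$, Lemma 1 confines a conal curve from $z$ to $\psi_ty$ to a neighborhood where $\eta$ is nonnegative on the cones. Thus $\eta(\psi_ty)\ge r/4$, and the trajectory never returns to $U$. ∎

## IV. Geometric conditions

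In this section $f$ is smooth and $\mathcal K$ is quadratic. Set $\dot Q_x(u):=\frac{d}{dt}Q(\partial\psi_t(x)u)|_{t=0}$. Differential positivity implies $\dot Q\ge0$ on $\{Q=0\}$. The test for strictness in [8, Theorem 3] asks for strict inequality on every boundary ray.

The first part of the next lemma is a form of the S-lemma [19]. Related conditions describe causal symmetries of spacetimes [10].

**Lemma 5.** There is a bounded lower semicontinuous function $\mu$ on $\mathcal C$ such that
$$\dot Q_x(u)\ge\mu(x)Q_x(u)\qquad\text{for all }u\in T_x\mathcal X.\tag{2}$$
At a fixed point, any number $\mu$ satisfying (2) obeys $\mu\ge2\operatorname{Re}\lambda_2$.

*Proof.* Let $Q(u)>0>Q(w)$. The roots $\tau_1<0<\tau_2$ of $Q(u+\tau w)$ have product $Q(u)/Q(w)$, and
$$0\le\tau_2\dot Q(u+\tau_1w)-\tau_1\dot Q(u+\tau_2w)=(\tau_2-\tau_1)\big(\dot Q(u)-\tau_1\tau_2\dot Q(w)\big).$$
Thus $\dot Q(u)/Q(u)\ge\dot Q(w)/Q(w)$. The function $\mu:=\sup_{Q(w)<0}\dot Q(w)/Q(w)$ has the required properties.

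At a fixed point with Jacobian $A$, the function $e^{-\mu t}Q(e^{At}u)$ is nondecreasing. Letting $t\to-\infty$ shows that $Q\ge0$ on the spectral subspace of the eigenvalues with $2\operatorname{Re}\lambda>\mu$. By the signature of $Q$, this subspace has dimension at most one. ∎

Conversely, (2) with a bounded $\mu$ implies differential positivity. Define
$$q:=-Q(f),\qquad \hat Q:=Q/q\ \text{ on }\{q>0\},\qquad W:=\{x\in\operatorname{int}\mathcal C:q(x)>0\}.$$
Then $Z=\mathcal C\cap\{q\le0\}$, and $\hat Q$ is a smooth Lorentzian metric. Applying (2) to $f$ gives $\dot q\le\mu q$. Hence, for every cone-valued solution $u(t)$ of the linearization,
$$\hat Q(u(t))\ \text{ is nondecreasing as long as the trajectory avoids } Z.\tag{3}$$
In particular, the flow does not decrease the *proper length* $\mathcal L(\gamma):=\int\hat Q(\dot\gamma)^{1/2}$ of a conal curve, as long as its image avoids $Z$.

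A fixed point is *strictly positive* if $e^{T\partial f}$ maps $\mathcal K\setminus\{0\}$ into $\operatorname{int}\mathcal K$ for some $T>0$. It is **degenerate** if $\operatorname{Re}\lambda_2=0$ and it is not strictly positive. Hyperbolic fixed points are nondegenerate, and so are all fixed points of a strictly differentially positive system.

A point $p\in\mathcal C$ is *expanding* if there is $T\ge1$ such that $Q(\partial\psi_T(x)u)\ge2Q(u)$ for all $x\in\mathcal C$ near $p$ and all $u\in\mathcal K(x)$.

**Lemma 6.** A nondegenerate fixed point in $\operatorname{int}\mathcal C$ either has low index, or is expanding and has $\operatorname{Re}\lambda_1>0$.

*Proof.* If $\operatorname{Re}\lambda_2<0$, it has low index. If $\operatorname{Re}\lambda_2>0$, Lemma 5 bounds $\mu$ below by a positive constant nearby, so it is expanding.

If $\operatorname{Re}\lambda_2=0$, it is strictly positive. By the Perron–Frobenius theorem, $\lambda_1>0$ and $e^{-\lambda_1t}e^{t\partial f}u\to\xi(u)\ell$. Here $\ell$ is interior and $\xi$ is a linear form positive on $\mathcal K\setminus\{0\}$. So $Q(e^{T\partial f}u)>2Q(u)$ on the unit vectors of $\mathcal K$ for large $T$. This inequality persists at nearby points. ∎

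## V. Asymptotic behavior

### A. Typical limit sets

A *stable torus* is the image $M\subset\operatorname{int}\mathcal C$ of a smooth embedding $\Theta:\mathbb T^m\to\mathcal X$, with $1\le m\le n-1$, that has two properties. First, $\psi_t\Theta(\varphi)=\Theta(\varphi+t\varpi)$ for a vector $\varpi$ with rationally independent entries. Second, for every $\epsilon>0$ there is $\delta>0$ such that
$$p\in M,\ d(z,p)<\delta\ \Longrightarrow\ d(\psi_tz,\psi_tp)<\epsilon\quad\text{for all }t\ge0.\tag{4}$$

**Theorem 1.** Under Assumption 1, let $f$ be smooth and let $\Sigma$ be differentially positive, with respect to a quadratic cone field, in the compact forward invariant set $\mathcal C$. For almost every $x\in\mathcal C$ with $\omega(x)\subset\operatorname{int}\mathcal C$, at least one of the following holds.

- **(a)** $\psi_tx$ converges to a fixed point in $\mathcal E_s$.
- **(b)** $d(\psi_tx,\psi_tp)\to0$ for a point $p$ of a stable torus $M$. Along each trajectory of $M$, the linearization has a solution $w\in\operatorname{int}\mathcal K$ with $Q(w)=q$.
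- **(c)** $\omega(x)$ contains a degenerate fixed point.

Alternative (b) can be ruled out by pointwise tests. Differentiating $Q(w)+Q(f)=0$ shows that the semidefinite form $\dot Q-\mu Q$ vanishes at $w$ and at $f$, hence on the plane they span. Therefore, on $M$ and for any $\mu$ satisfying (2),
$$\dot q=\mu q,\qquad\text{and }\dot Q\text{ vanishes on two boundary rays of }\mathcal K.\tag{5}$$

**Theorem 2.** In the setting of Theorem 1, suppose that $\psi_T(\mathcal C)\subset\operatorname{int}\mathcal C$ for some $T>0$, and that no fixed point in $\mathcal C$ is degenerate. Then the points that neither converge to a fixed point nor satisfy (b) form a thin set. Almost every trajectory from $\mathcal C$ converges to a fixed point if and only if there is no stable torus.

The last theorem allows any cone field. Call a ray of $\mathcal K(x)$ *persistent* if its solutions stay on the boundary of the cone field for all $t\ge0$ and do not tend to zero.

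**Theorem 3.** Under Assumption 1, let $f\in C^1$ and let $\Sigma$ be differentially positive, with respect to a continuous cone field, in the compact forward invariant set $\mathcal C$. Suppose that:

- **(H1)** at each point of $\mathcal C$ where $f\ne0$, at most one ray is persistent;
- **(H2)** each fixed point $x^*\in\mathcal C$ has low index, or satisfies $\partial f(x^*)\zeta\in\operatorname{int}\mathcal K(x^*)$ for some $\zeta\in\mathcal K(x^*)$.

Then the nonconvergent points form a thin set, and almost every trajectory from $\operatorname{int}\mathcal C$ converges to a point of $\mathcal E_s$.

**Remark 1.** A strictly differentially positive system has no persistent ray. At each fixed point, $\lambda_1$ is simple and dominant, with an interior eigenvector. This gives low index if $\lambda_1\le0$, and the vector $\zeta$ if $\lambda_1>0$. Thus Theorem 3 contains [8, Theorem 4], where we understand a region to have a boundary of measure zero. By Lemma 2, it also replaces the null set by locally finitely many Lipschitz hypersurfaces in $\operatorname{int}\mathcal C$.

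In the strict case, Assumption 1 need only be checked on $C^1$ curves. Indeed, the images of a Lipschitz curve violating it accumulate on another such curve, tangent to $\bigcap_{t\ge0}\partial\psi_t\mathcal K(\psi_{-t}x)$. By [8, Lemma 1] this intersection is a ray. It depends continuously on $x$ because its graph is closed.

**Example 1** (*tori of maximal dimension*). On $\mathcal C=\mathbb T^{n-1}\times[-1,1]$, take $\dot\vartheta=\varpi$, $\dot z=0$ and $Q=\delta z^2-|\delta\vartheta|^2$, with $\varpi$ rationally independent. Every interior point satisfies (b), with $m=n-1$.

**Example 2** (*Theorem 1 fails for polyhedral cone fields*). Let $\mathcal C=\mathbb S\times[-1,1]^3\times[-5,5]$, with coordinates $(\vartheta,z,x_1,x_2,x_3)$. Take the cone $|\delta\vartheta|\le\delta z$, $\delta x_i\ge0$. Assumption 1 holds because $z+x_1+x_2+x_3$ increases at a uniform rate along unit speed conal curves. Consider the smooth system
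$$\dot\vartheta=1,\quad\dot z=0,\quad\dot x_i=-x_i|x_i|e^{-1/|x_i|}\ \ (i=1,2),\quad\dot x_3=x_1+\chi(x_2)-h(x_3).$$
Here $\chi(s)=s+e^{-1/|s|}\cos(1/s)$, and $h$ is smooth and odd, with $h=0$ on $[-4,4]$ and $h(5)=3$. The set $\mathcal C$ is forward invariant. Since $\chi'\ge1-4\sqrt2e^{-2}>0$, the system is differentially positive. It has no fixed point.

For $c_1,c_2\in(3,4)$, $|z|<1$ and $|x_3(0)|<1$, we have the solutions
$$x_1=\frac{-1}{\log(t+c_1)},\qquad x_2=\frac1{\log(t+c_2)},\qquad x_3=\sin\log(t+c_2)+c+o(1).$$
Indeed, $\int_0^t(x_1+x_2)$ is monotone and has modulus less than one, so $|x_3|<4$ throughout. On this open set of initial conditions, $\omega(x)$ is an interior cylinder of periodic orbits. None of (a)–(c) holds.

### B. Proofs

Until the proof of Theorem 3 we work in the setting of Theorem 1.

**Lemma 7.** Let $\Omega\subset\mathcal C$ be compact and forward invariant, and let all its fixed points be expanding. There is $\kappa>0$ such that $q\ge\kappa$ on $\omega(x)$, for every tame nonconvergent $x$ with $\omega(x)\subset\Omega$.

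*Proof.* Let $|\mu|\le c$. A trajectory from $\Omega\cap Z$ converges to an expanding fixed point. Along it, $Q$ loses a bounded factor on cone vectors during an initial interval, and then doubles repeatedly. Any finite number of these doublings also occurs along nearby trajectories. So every point of $\Omega\cap Z$ is expanding.

By compactness there are $\epsilon,T>0$ with the following property. At each $p\in\mathcal C$ close enough to $\Omega$ with $q(p)<\epsilon$, the value of $Q$ on cone vectors is at least doubled at some time $T_p\in[1,T]$.

The trajectory $x(t)=\psi_tx$ avoids $Z$. Take an interior solution $v(t)$ along it. Set $\Lambda(t):=Q(v(t))$ and $R(t):=\Lambda(t)/q(x(t))$. By (3), $R$ is nondecreasing, with limit $R_\infty\in(0,\infty]$.

Starting from a large $t_0$, put $t_{j+1}:=t_j+T_{x(t_j)}$ if $q(x(t_j))<\epsilon$, and $t_{j+1}:=t_j+1$ otherwise. Then
$$\Lambda(t_{j+1})\ge\min\{2\Lambda(t_j),\ e^{-c}\epsilon R(t_j)\}.$$
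Hence $\liminf_{t\to\infty}\Lambda(t)\ge\kappa R_\infty$, where $\kappa:=\epsilon e^{-c(T+1)}$. Tameness makes the left side finite, so $R_\infty<\infty$. Dividing by $R$ gives $\liminf q(x(t))\ge\kappa$. ∎

From now on, geodesics and $\exp$ refer to $\hat Q$. We use a standard fact [11, Section 4.5]. Every point of $W$ has a convex normal neighborhood $O\subset W$. Two points of $O$ are joined by a unique geodesic in $O$, which depends smoothly on them. If a strictly conal curve in $O$ joins them, then this geodesic is strictly conal and has at least the same proper length.

Call $r>0$ *adapted* to a compact set $D\subset W$ if each $y\in D$ has such a neighborhood $O$ that contains the ball $B(y,2r)$ and all the sets $J(z,z')$ with $z,z'\in B(y,2r)$. By Lemma 1 and compactness, every small $r$ is adapted.

**Lemma 8.** With $y,r,O$ as above, let $z,z'\in B(y,2r)$ form a recurrent pair. Suppose that the geodesic $\sigma:[0,1]\to O$ from $z$ to $z'$ is strictly conal. Then $\psi_t\circ\sigma$ is a geodesic of the same proper length for every $t\ge0$.

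*Proof.* Let $(\psi_{t_k}z,\psi_{t_k}z')\to(z,z')$ with $t_k\to\infty$. Let $\sigma'$ be any strictly conal curve in $\mathcal C$ from $\psi_tz$ to $\psi_tz'$. For large $k$, the curve $\psi_{t_k-t}\sigma'$ lies in $O$. Since $Z$ is forward invariant, $\sigma'$ and all its images avoid $Z$. By (3) and the maximality of geodesics in $O$,
$$\mathcal L(\sigma')\le\limsup_k\mathcal L(\psi_{t_k-t}\sigma')\le\mathcal L(\sigma).$$

Take $\sigma'=\psi_t\sigma$. The pointwise inequality (3) then forces $\hat Q(\partial\psi_t\dot\sigma)=\hat Q(\dot\sigma)$, which is constant. So $\psi_t\sigma$ is a smooth curve of constant proper speed in the open set $W$. It maximizes $\mathcal L$ among $C^1$-close curves with the same endpoints. By the first variation formula, it is a geodesic. ∎

The next lemma adapts an argument of Bochner and Montgomery [2]; see also [20].

**Lemma 9.** Let $G$ be a compact, connected, metrizable abelian group. Let $\Theta$ be a continuous injection of a neighborhood of $0\in G$ into a Euclidean space. Suppose that
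$$\Theta(g+g')=h_g(\Theta(g'))\qquad\text{for }g,g'\text{ near }0,$$
where the maps $h_g$ are bounded in $C^\infty$ on a fixed ball around $\Theta(0)$. Then $G$ is a torus and, for every $k$, $\Theta$ is a $C^k$ immersion near $0$.

*Proof.* Assume $\Theta(0)=0$. We claim that, for $g,g'$ in some compact neighborhood $U$ of $0$,
$$|\Theta(g+g')-\Theta(g)-\Theta(g')|\le\tfrac12|\Theta(g')|.\tag{6}$$
Otherwise take violating pairs $g_k,g_k'\to0$ such that $h_{g_k}\to h$ in $C^1$ and $\Theta(g_k')/|\Theta(g_k')|\to u$. Since $h\circ\Theta=\Theta$ near $0$, we have $\partial h(0)u=u$. Therefore
$$\frac{h_{g_k}(\Theta(g_k'))-h_{g_k}(0)}{|\Theta(g_k')|}\to u,$$
which contradicts the choice of the pairs.

If $g,2g,\dots,jg\in U$, then (6) gives $|\Theta(jg)|\ge j|\Theta(g)|/2$. Hence $U$ contains no nontrivial subgroup. A compact group without small subgroups is a Lie group [15], so $G$ is a torus. The same inequality gives $|\Theta(g)|\le C|g|$, and (6) then shows that $\Theta$ is Lipschitz near $0$.

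By Rademacher's theorem, $\Theta$ has points of differentiability arbitrarily near $0$. The maps $h_g$ carry differentiability to all points near $0$, and
$$\partial\Theta(g+g')=\partial h_g(\Theta(g'))\,\partial\Theta(g').\tag{7}$$
If $g_k\to g$ and $h_{g_k}\to h$, then $h\circ\Theta=\Theta(g+\cdot)$. So $\partial\Theta(g_k)\to\partial h(0)\partial\Theta(0)=\partial\Theta(g)$, and $\Theta$ is $C^1$.

By (7), a vector in $\ker\partial\Theta(0)$ is in the kernel at all nearby points. It must be zero, since $\Theta$ is injective. Finally, (7) shows that $(\Theta,\partial\Theta)$ satisfies the hypothesis of the lemma, so induction gives $C^k$ regularity. ∎

**Proposition 1.** Let $r$ be adapted to $D$. Let $\gamma:[-1,1]\to\mathcal C$ be strictly conal, with $x:=\gamma(0)$ and $\omega(x)\subset\operatorname{int}\mathcal C$. Suppose that, for some $t_k\to\infty$, the curves $\psi_{t_k}\gamma$ have length at most $r$ and
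$$\psi_{t_k}\big(\gamma(-1),x,\gamma(1)\big)\to(y_-,y,y_+),\qquad y\in D.$$
If this limit belongs to a minimal set $\mathcal M$ of the product flow on $\mathcal C^3$, then $x$ satisfies (b).

*Proof.* [**(i)** two geodesics] For large $k$, $\psi_{t_k}\gamma$ lies in the neighborhood $O$ of $y$. By (3), each of its halves has at least the proper length of the corresponding half of $\gamma$. Hence the geodesics of $O$ from $y_-$ to $y$ and from $y$ to $y_+$ have positive proper length and are strictly conal. Join them into a broken geodesic $\sigma:[-1,1]\to O$ with $\sigma(0)=y$. Lemma 8 applies to each half.

[**(ii)** uniform bounds] Consider the triples $(z_-,z,z_+)\in\mathcal M$ for which $J(z_-,z_+)$ meets $Z$. They form a closed forward invariant set. This set omits $(y_-,y,y_+)$, so it is empty by minimality. Thus the union of the sets $J(z_-,z_+)$ over $\mathcal M$ is a compact set on which $q>0$. It contains every curve $\psi_t\sigma$.

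On that compact set, the connections of $\hat Q$ and of the Riemannian metric differ by a bounded tensor. So each half $c$ of $\psi_t\sigma$ satisfies
$$\Big|\frac{d}{ds}\log|\dot c|\Big|\le C|\dot c|,$$
with $C$ independent of $t$. Since $c$ has length at most $L$ and a parameter interval of length one, $|\dot c|\le Le^{CL}$.

On each half, $\hat Q(\dot c)$ is a positive constant independent of $t$. Hence all these velocities lie in a compact subset of the interior of the cone field. By (1), $\|\partial\psi_t(y_-)\|$ is bounded.

[**(iii)** stability] Let $M$ be the orbit closure of $y$. It is a minimal subset of $\omega(x)\cap W$. Fix a small $\epsilon>0$. By (ii) and Lemma 1, there is $s>0$ such that
$$J_t:=J\big(\psi_t\sigma(-s),\psi_t\sigma(s)\big)$$
has diameter less than $\epsilon$ for all $t\ge0$.

In one of finitely many charts covering $M$, add $(1-|\tau|/s)\xi$ to $\psi_t\sigma(\tau)$ for $|\tau|\le s$. By (ii), the new curve is conal and lies in $\mathcal C$ for all small $\xi$, uniformly in $t$. Thus $J_t$ contains a ball of fixed radius around $\psi_ty$. Since $\psi_{t'}J_t\subset J_{t+t'}$ and the forward orbit of $y$ is dense in $M$, (4) follows.

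By (4), the metric $\sup_{t\ge0}d(\psi_t\cdot,\psi_t\cdot)$ defines the topology of $M$. Each $\psi_t$, $t\geq0$, is a nonexpansive surjection of this compact space, hence an isometry. The closure of the flow is therefore a compact connected abelian group, acting transitively and freely on $M$. We identify it with $M$, so that $y$ is the neutral element and $\psi_tz=z+\psi_ty$.

Along a subsequence, $\psi_{-t_k}y\to p\in M$. Then $\psi_{t_k}p\to y$, so $d(\psi_{t_k}x,\psi_{t_k}p)\to0$. By (4), $d(\psi_tx,\psi_tp)\to0$.

[**(iv)** the torus] Along times at which $(y_-,y)$ returns to itself, every $z\in M$ also returns, because $\psi_tz=z+\psi_ty$. So $(y_-,z)$ is recurrent. For $z\in M$ near $y$, Lemma 8 gives
$$\psi_tz=\exp_{\psi_ty_-}\!\big(\partial\psi_t(y_-)\exp_{y_-}^{-1}z\big)\qquad(t\ge0).\tag{8}$$

By (ii), the vectors $\partial\psi_t(y_-)\exp_{y_-}^{-1}y$ stay in a compact subset of the open domain of $\exp$, and $\partial\psi_t(y_-)$ is bounded. So the right side of (8) defines maps on a fixed ball around $y$ that are bounded in $C^\infty$. Taking limits, every translation of $M$ agrees near $y$ with a member of a $C^\infty$-bounded family.

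Lemma 9 now applies to the inclusion of $M$, read in a chart at $y$. Thus $M$ is a torus. The flow carries the regularity near $y$ to all of $M$, so $M$ is smoothly embedded. The subgroup $t\mapsto\psi_ty$ is dense, which gives the vector $\varpi$.

We have $m\ge1$ because $f(y)\neq0$. If $m=n$, then $\mathcal X=M\subset\mathcal C$, contrary to Assumption 1. Finally, the limits of the vectors $\partial\psi_t(y)\dot\sigma(0^+)$, multiplied by a constant, give the solution $w$ over every point of $M$. ∎

*Proof of Theorem 1.* [**(i)** selection] Let $\gamma$ be a strictly conal curve in $\mathcal C$, and let $r>0$. Take $N>L/r$ distinct interior parameters $s_j$, and disjoint closed intervals $I_j$ centered at them. The endpoints and centers give a point of $\mathcal C^{3N}$. Its limit set contains a minimal set. Choose $t_k\to\infty$ along which it converges to a point of that minimal set.

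By Lemma 1, there is $j$ such that $\psi_{t_k}\gamma|_{I_j}$ has length less than $r$ along a subsequence. Projections of minimal sets are minimal. So Proposition 1 applies to $\gamma(s_j)$, provided that its limit set is interior and that $y:=\lim\psi_{t_k}\gamma(s_j)$ lies in a compact set to which $r$ is adapted.

[**(ii)** limit sets in $W$] Let $D\subset W$ be compact. By (i), the points with $\omega(x)\subset D$ that fail (b) form a thin set. Exhaust $W$ by countably many such $D$. By Lemma 2, almost every $x\in\operatorname{int}\mathcal C$ with $\omega(x)\subset W$ satisfies (b).

[**(iii)** conclusion] Let $x$ be tame, with $\omega(x)\subset\operatorname{int}\mathcal C$, and suppose that (a) and (c) fail. By Lemma 3, $x$ is nonconvergent. By Lemmas 4 and 6, all fixed points in $\omega(x)$ are expanding. Lemma 7, with $\Omega=\omega(x)$, gives $\omega(x)\subset W$.

Together with (ii) and Lemma 3, this proves the theorem in $\operatorname{int}\mathcal C$. Every other point with an interior limit set enters $\operatorname{int}\mathcal C$ at an integer time. The preimage of a null set under $\psi_j$ is null, so the theorem holds in $\mathcal C$. ∎

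*Proof of Theorem 2.* Let $\Omega$ be the closure of the union of the limit sets of all nonconvergent trajectories in $\mathcal C$. We may assume that it is nonempty. It is a compact forward invariant subset of $\operatorname{int}\mathcal C$. By Lemmas 4 and 6, it is disjoint from $\mathcal E_s$ and all its fixed points are expanding.

Take $\kappa$ from Lemma 7 and set $D_0:=\Omega\cap\{q\ge\kappa\}$. Every tame point has its limit set in $\mathcal E_s\cup D_0$. Choose a compact set $D\subset W$ and an adapted $r<d(\mathcal E_s,\Omega)$ such that $D$ contains the closed $r$-neighborhood of $D_0$.

Apply the selection step to $N>L/r$ nonconvergent points of a strictly conal curve. The selected arc contains a tame point, by Lemma 3. Hence the limit $y\in\Omega$ is within distance $r$ of $\mathcal E_s\cup D_0$, and so $y\in D$. By Proposition 1, one of the $N$ points satisfies (b). This proves thinness.

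If there is no stable torus, Theorem 1 gives almost everywhere convergence. If there is one, (4) gives an open set of nonconvergent points. ∎

*Proof of Theorem 3.* Suppose that a tame point $x$ is nonconvergent. Choose $v\in\operatorname{int}\mathcal K(x)$ with $v\pm f(x)\in\mathcal K(x)$. Set $x(t):=\psi_tx$ and $v(t):=\partial\psi_t(x)v$. Along some sequence $N_k\to\infty$,
$$\textstyle\sum_{j=0}^{N_k}|v(j)|\le CN_k.\tag{9}$$
So the empirical measures of $(x(j),v(j))$, $0\le j<N_k$, are tight. A subsequence converges to a probability measure $\nu$, invariant under the time-one map on $T\mathcal X$. By Poincaré's theorem, $\nu$-almost every $(y,w)$ is recurrent. It also satisfies $y\in\omega(x)$ and $w\pm f(y)\in\mathcal K(y)$.

[**(i)** $\nu$ lies over fixed points] Suppose that such a pair has $f(y)\ne0$. Its trajectory is recurrent and nonconstant, so it avoids $Z$. Along it define
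$$a_\pm(t):=\min\{a\ge0:aw(t)\pm f(y(t))\in\mathcal K(y(t))\}\in(0,1].$$
These functions are nonincreasing. Recurrence and closedness of the cone field give $a_\pm(0)\le\lim a_\pm(t)$, so they are constant.

By minimality of $a_\pm$, the recurrent solutions $u_\pm:=a_\pm w\pm f$ stay on the boundary of the cones. They are linearly independent, since otherwise $(a_++a_-)f=a_-u_+-a_+u_-$ would put $y$ in $Z$. This gives two persistent rays, contrary to (H1).

[**(ii)** growth] By Lemma 4, the fixed points in $\omega(x)$ satisfy the second condition in (H2). That condition is open and convex in $\zeta$. A partition of unity therefore gives a continuous field $\zeta\in\operatorname{int}\mathcal K$ on $\mathcal C$, with $\partial f\,\zeta\in\operatorname{int}\mathcal K$ at these fixed points. The function
$$g(y):=\max\{c:\ c\,\zeta(\psi_1y)\preceq\partial\psi_1(y)\zeta(y)\}$$
is continuous and positive. At these fixed points $g>1$, because $e^{A}\zeta-\zeta=\int_0^1e^{As}A\zeta\,ds$ is interior for $A=\partial f$.

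For some $c>0$ and all $N$,
$$c\prod_{j<N}g(x(j))\;\zeta(x(N))\preceq v(N).$$
By (i), $\int\log g\,d\nu>0$. So $|v(N_k)|$ grows exponentially, contrary to (9). Thus every tame point converges, and by Lemma 3 its limit is in $\mathcal E_s$.

[**(iii)** counting] The second condition in (H2) forces $\operatorname{Re}\lambda_1>0$, by the growth just shown. Hence all points of $\mathcal E_s$ have low index. By Lemma 4 and compactness, the limit sets of nonconvergent trajectories stay at a distance at least $\delta>0$ from $\mathcal E_s$.

Suppose that a strictly conal curve $\gamma$ contains $N$ nonconvergent points. Choose a tame point between each consecutive pair. Then the lower limit of the length of $\psi_t\gamma$ is at least $2(N-1)\delta$. Hence $N\le1+L/(2\delta)$. ∎

## VI. Extended example: a bistable Riccati equation

On the space of real symmetric $2\times2$ matrices, consider
$$\dot P=AP+PA^T-P^2+\phi(\operatorname{tr}P)\,I.$$
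Here $A$ is any real matrix, and $\phi$ is smooth, positive, bounded and nondecreasing. The positive semidefinite cone is quadratic, with $Q=\det$. Assumption 1 holds on every compact set, because the cone is constant. For large $c$, the vector field points strictly into $\mathcal C:=\{0\preceq P\preceq cI\}$ along its boundary.

With $F:=A-P$, the linearization is $\dot U=FU+UF^T+\phi'(\operatorname{tr}P)(\operatorname{tr}U)I$. Hence
$$\tfrac{d}{dt}\det U=2\operatorname{tr}F\,\det U+\phi'(\operatorname{tr}P)(\operatorname{tr}U)^2,$$
and (2) holds with $\mu=2\operatorname{tr}F$. In the interior of $\mathcal C$,
$$\tfrac{d}{dt}\log\det P=\mu+\operatorname{tr}P+\phi(\operatorname{tr}P)\operatorname{tr}P^{-1}>\mu.$$
Thus $\mu<0$ at the fixed points, and none is degenerate by Lemma 5. On a torus as in (b), (5) would make $\det P/q$ strictly increasing, which contradicts recurrence. By Theorem 2, every trajectory from $\mathcal C$ outside a thin set converges to a fixed point.

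Now take $A=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, with $\phi=1$ near $2$ and $\phi=4$ near $4$. For $p=1,2$, the matrix $pI$ is a stable fixed point with eigenvalues $-2p$ and $-2p\pm2i$. No eigenvalue is dominant. So this system is not strictly differentially positive in $\mathcal C$ for any cone field, and the convergence theorems of [8], [16], [17] do not apply to it.

## VII. Conclusion

For smooth systems on compact sets that all conal curves leave, invariance of a quadratic cone field restricts typical interior limit sets to fixed points and stable quasi-periodic tori, unless they contain a degenerate fixed point. We do not know whether alternative (c) of Theorem 1 can hold on a set of positive measure of nonconvergent points. Example 2 shows that the shape of the cones matters. The case of smooth, strictly convex cones that are not quadratic is left open.
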